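# A Short Proof of Optimality in Smoothing with Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For penalized likelihood regression with correlated Gaussian errors, Han and Gu introduced a version of Mallows' $C_L$ and two profiled scores for selecting smoothing and correlation parameters jointly. They showed that, under regularity conditions and along nonrandom sequences of tuning parameters, each score tracks the Kullback-Leibler loss up to a term free of the tuning parameters. This note gives a short elementary proof under the same conditions. The risk controls the mean square distance between the standardized residual and white noise, so one variance inequality replaces the term-by-term analysis. The profiled scores then follow with no new expansion. The proof also shows that the extra condition imposed for the profiled scores is necessary, given the other conditions.

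*AMS 2000 subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases:* correlated errors, coupling, Kullback-Leibler loss, Mallows' $C_L$.

## 1 Introduction

Suppose one observes $Y_i=\eta_0(x_i)+\epsilon_i$, $i=1,\dots,n$, where $\boldsymbol\epsilon\sim N(\mathbf 0,\sigma^2W_0^{-1})$ and $W_0$ is modeled by positive definite matrices $W=W_\gamma$. With a quadratic roughness penalty $J$, the penalized likelihood estimate of $\eta_0$ minimizes

$$(\mathbf Y-\boldsymbol\eta)^TW(\mathbf Y-\boldsymbol\eta)+n\lambda J(\eta),\tag{1.1}$$

where $\boldsymbol\eta$ has entries $\eta(x_i)$. Both $\lambda$ and $\gamma$ have to be chosen from the data.

**Example 1.1 (Balanced longitudinal model)** Let $n/m$ independent subjects contribute $m$ observations each, with a random intercept for every subject. Then $W_\gamma^{-1}$ is block diagonal with blocks $I+\gamma\mathbf 1_m\mathbf 1_m^T$, $\gamma\ge0$, and $W_0=W_{\gamma_0}$. $\square$

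For independent errors, Li (1986) proved the asymptotic optimality of the $C_L$ of Mallows (1973) and of the generalized cross-validation of Craven and Wahba (1979). Han and Gu (2008) constructed scores for the pair $(\lambda,\gamma)$ and showed in their Theorems 4.1 and 4.2 that these track the Kullback-Leibler loss. Their proof splits the score minus the loss, and the loss minus the risk, into five linear and quadratic forms in $\boldsymbol\epsilon$, which are bounded in turn. An unknown $\sigma^2$ calls for a further expansion, of the variance estimate, into four terms. Similar decompositions are used by Gu and Ma (2005) for mixed-effect models and by Xu and Huang (2012) for leave-subject-out cross-validation.

In this note, we prove both theorems of Han and Gu, for nonrandom tuning parameters and under their Conditions C.1–C.4, without these decompositions. After standardization, the estimation error is close to zero and the residual is close to a white noise vector, and the risk bounds both distances. An inequality for the variance of a difference of squared norms then handles the loss and the score alike.

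The ingredients have precedents. Comparing both the score and the loss with the risk goes back at least to Li (1986), and the calculation of the mean is that of Mallows (1973). Kneip (1994) controlled differences of $C_L$ scores through the mean square distance between fits, and Bellec and Zhang (2021) obtained variance formulas for unbiased risk estimates that keep the estimation error in one piece. Our Lemma 4.1 is, up to its constant, a case of the Gaussian Poincaré inequality, and (3.4) is a linear case of the transportation inequality of Talagrand (1996). Both are proved directly below. What is added here is their combination, through the pairing of the residual with white noise.

Section 2 records the one property of the estimate that is needed, and Section 3 writes the loss and the scores in standardized form. The theorems are proved in Section 4. Section 5 discusses the sharpness of the conditions.

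## 2 Penalized Likelihood Estimation

The minimizer of (1.1) is calculated in a finite basis; see Gu (2002). The design points and the basis are treated as fixed. Let $X$ be $W^{1/2}$ times the matrix of basis functions evaluated at the $x_i$, and let $\Omega\ge0$ be the matrix of $n\lambda J$ in the basis. The fitted values $\hat{\boldsymbol\eta}$ satisfy

$$W^{1/2}\hat{\boldsymbol\eta}=AW^{1/2}\mathbf Y,\qquad A=XGX^T,$$

where $G$ is the (Moore-Penrose) inverse of $X^TX+\Omega$. The smoothing matrix $A$ is nonrandom and symmetric. Since $A-A^2=XG\Omega GX^T\ge0$, one has $0\le A\le I$. Nothing else about its form will be used.

## 3 Tuning Parameter Selection

Write $\hat\sigma^2=n^{-1}(\mathbf Y-\hat{\boldsymbol\eta})^TW(\mathbf Y-\hat{\boldsymbol\eta})$ and $\mu=n^{-1}\operatorname{tr}A$. The scores of Han and Gu are

$$U=\frac{\hat\sigma^2}{\sigma^2}-\frac1n\log|W|+2\mu,\qquad V=\log\hat\sigma^2-\frac1n\log|W|+2\mu,\tag{3.1}$$

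for $\sigma^2$ known and unknown, respectively, and $V_*$, which is $V$ with $2\mu$ replaced by $2\mu/(1-\mu)$. The scores will be centered by

$$K_0=\frac{1}{n\sigma^2}\boldsymbol\epsilon^TW_0\boldsymbol\epsilon-\frac1n\log|W_0|,\qquad K=K_0+\log\sigma^2-1,$$

neither of which involves $(\lambda,\gamma)$. The discrepancy between $W$ and $W_0$ is described by

$$\Sigma=W^{1/2}W_0^{-1}W^{1/2},\qquad\tau=\frac1n\operatorname{tr}(\Sigma-I),\qquad D=\tau-\frac1n\log|\Sigma|.$$

Standardize the noise, the estimation error, and the residual as

$$\mathbf e=W^{1/2}\boldsymbol\epsilon/\sigma,\qquad\mathbf d=W^{1/2}(\hat{\boldsymbol\eta}-\boldsymbol\eta_0)/\sigma=E[\mathbf d]+A\mathbf e,\qquad\mathbf r=\mathbf e-\mathbf d.$$

As $\mathbf e\sim N(\mathbf 0,\Sigma)$, the vector $\mathbf z=\Sigma^{-1/2}\mathbf e\sim N(\mathbf 0,I)$ is white noise. The Kullback-Leibler loss of Han and Gu, their (4.1), and the associated risk are

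$$L=\frac1n\|\mathbf d\|^2+D,\qquad R=E[L].\tag{3.2}$$

Since $\|\mathbf r\|^2=n\hat\sigma^2/\sigma^2$ and $\|\mathbf z\|^2=\boldsymbol\epsilon^TW_0\boldsymbol\epsilon/\sigma^2$, the definition of $U$ reads

$$U-K_0=\frac1n\big(\|\mathbf r\|^2-\|\mathbf z\|^2\big)+D-\tau+2\mu.\tag{3.3}$$

The term $D$ of the loss bounds the distance from $\mathbf e$ to white noise. Indeed, if $t_i>0$ are the eigenvalues of $\Sigma^{1/2}$, then $\log t\le t-1$ gives

$$E\|\mathbf e-\mathbf z\|^2=\sum_i(t_i-1)^2\le\sum_i(t_i^2-1-2\log t_i)=nD.\tag{3.4}$$

In particular, $0\le D\le R$ and $E\|\mathbf d\|^2\le nR$.

## 4 Asymptotic Optimality

Limits are taken as $n\to\infty$ along a nonrandom sequence of $(\lambda,\gamma)$. Han and Gu let $\lambda\to0$ and $n\lambda\to\infty$ with $W_\gamma$ approaching $W_0$. That regime matters only through their conditions, restated below, so any sequence meeting the conditions is allowed.

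**Condition C.1** $R\to0$ and $nR\to\infty$.

**Condition C.2** $-\rho_nI\le\Sigma-I\le\rho_nI$, where $0<\rho_n=O(R^{1/2})$.

**Condition C.3** $\mu^2/(n^{-1}\operatorname{tr}A^2)\to0$.

The first two conditions give $\rho_n\to0$ and $nR\ge E\|\mathbf d\|^2\ge\operatorname{tr}(A\Sigma A)\ge(1-\rho_n)\operatorname{tr}A^2$. As Han and Gu observed, Condition C.3 therefore implies

$$\mu=o(R^{1/2}).\tag{4.1}$$

The following lemma, proved at the end of the section, supplies the variance bounds. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

**Lemma 4.1** *Let $\mathbf x=\mathbf a+P\mathbf z$ and $\mathbf y=Q\mathbf z$, where $\mathbf z\sim N(\mathbf 0,I)$ and $\mathbf a,P,Q$ are nonrandom with $\|P\|^2,\|Q\|^2\le\kappa$. Then*

$$\operatorname{Var}\big[\|\mathbf x\|^2-\|\mathbf y\|^2\big]\le8\kappa\,E\|\mathbf x-\mathbf y\|^2.$$

**Theorem 4.1 (Han and Gu)** *If Conditions C.1–C.3 hold, then $U-L-K_0=o_p(L)$.*

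*Proof.* By (3.4), the residual is close to white noise:

$$E\|\mathbf r-\mathbf z\|^2\le2E\|\mathbf e-\mathbf z\|^2+2E\|\mathbf d\|^2\le2nR.$$

Apply Lemma 4.1 to the pairs $(\mathbf d,\mathbf 0)$ and $(\mathbf r,\mathbf z)$. The matrices $(P,Q)$ are $(A\Sigma^{1/2},O)$ and $((I-A)\Sigma^{1/2},I)$, so one may take $\kappa=\max(1,\|\Sigma\|)\le1+\rho_n$. By (3.2) and (3.3),

$$\operatorname{Var}[L]\le8\kappa R/n,\qquad\operatorname{Var}[U-K_0]\le16\kappa R/n,\tag{4.2}$$

and both bounds are $o(R^2)$ because $nR\to\infty$. Next, substituting $E\|\mathbf r\|^2=\operatorname{tr}\Sigma-2\operatorname{tr}(A\Sigma)+E\|\mathbf d\|^2$ into the mean of (3.3) gives

$$E[U-K_0]=R-\frac2n\operatorname{tr}\{A(\Sigma-I)\}.\tag{4.3}$$

As $A\ge0$, the last term is at most $2\rho_n\mu$ in absolute value, which is $o(R)$ by (4.1). Chebyshev's inequality now yields

$$L=R+o_p(R),\qquad U-K_0=R+o_p(R),\tag{4.4}$$

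and the theorem follows. $\square$

The profiled scores require one more condition.

**Condition C.4** $\tau=o(R^{1/2})$.

**Theorem 4.2 (Han and Gu)** *If Conditions C.1–C.4 hold, then $V-L-K=o_p(L)$ and $V_*-L-K=o_p(L)$.*

*Proof.* Put $s=\hat\sigma^2/\sigma^2=\|\mathbf r\|^2/n$. Solving (3.3) for $s$ and using (4.4), together with $0\le D\le R$ and $\|\mathbf z\|^2\sim\chi^2_n$, one has

$$s-1=\tau-2\mu+O_p(R+n^{-1/2})=\tau+o_p(R^{1/2}),\tag{4.5}$$

where the last step is by (4.1) and Condition C.1. Condition C.4 then gives $(s-1)^2=o_p(R)$, so by (3.1),

$$(V-K)-(U-K_0)=\log s-(s-1)=-\tfrac12(s-1)^2(1+o_p(1))\tag{4.6}$$

is $o_p(R)$. Also, $V_*-V=2\mu^2/(1-\mu)=o(R)$ by (4.1). Both claims now follow from (4.4). $\square$

*Proof of Lemma 4.1.* Put $M=P^TP-Q^TQ$ and $\mathbf c=P^T\mathbf a$, so that

$$\|\mathbf x\|^2-\|\mathbf y\|^2=\|\mathbf a\|^2+2\mathbf c^T\mathbf z+\mathbf z^TM\mathbf z.$$

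Rotate coordinates to make the symmetric matrix $M$ diagonal. The variables $z_1,\dots,z_n,z_1^2,\dots,z_n^2$ are uncorrelated, with $\operatorname{Var}[z_i]=1$ and $\operatorname{Var}[z_i^2]=2$, so the variance in question equals $4\|\mathbf c\|^2+2\|M\|_F^2$.

Now $\|\mathbf c\|^2\le\kappa\|\mathbf a\|^2$, and the identity $M=P^T(P-Q)+(P-Q)^TQ$ gives $\|M\|_F\le2\sqrt\kappa\,\|P-Q\|_F$. The variance is thus at most

$$8\kappa\big(\|\mathbf a\|^2+\|P-Q\|_F^2\big)=8\kappa\,E\|\mathbf x-\mathbf y\|^2.\qquad\square$$

## 5 Discussion

The proof separates the roles of the conditions. Relations (4.2) and (4.3) hold for every $n$, with $\kappa=\max(1,\|\Sigma\|)$, and use none of Conditions C.1–C.4. Hence, whenever $nR\to\infty$ and $\|\Sigma\|$ is bounded, the conclusion of Theorem 4.1 holds if and only if $\operatorname{tr}\{A(\Sigma-I)\}=o(nR)$. In that theorem, Condition C.3 and the rate in Condition C.2 serve only to make this one nonrandom term small.

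Given Conditions C.1–C.3, Condition C.4 cannot be weakened. It was not used in (4.5), and $|\tau|\le\rho_n=O(R^{1/2})$ ensures that $s\to1$ in probability, so (4.6) also holds without it. Thus Conditions C.1–C.3 alone give

$$V-L-K=-\tau^2/2+o_p(R),$$

and likewise for $V_*$. Each conclusion of Theorem 4.2 is then equivalent to Condition C.4. In Example 1.1, for instance, $\tau=(\gamma_0-\gamma)/(1+m\gamma)$. For fixed $m$ and bounded $\gamma$, along a sequence satisfying Conditions C.1–C.3, the profiled scores therefore track the loss in this sense exactly when $\gamma-\gamma_0=o(R^{1/2})$.

Like the original theorems, these results concern nonrandom sequences of tuning parameters and assert no uniformity in $(\lambda,\gamma)$. Checking the conditions in particular correlation models is a separate matter, which Han and Gu (2008) treat for AR(1), MA(1), and longitudinal errors.
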